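# THE TOPOLOGY OF THE ADMISSIBLE SET OF AN ELLIPTIC OPTIMAL CONTROL PROBLEM WITH POINTWISE CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The admissible set of a semilinear elliptic boundary control problem with constraints $0\le u\le u_b\le\infty$ and $c\le u+\gamma y$ is studied as a subset of $L^\infty$. It may be disconnected. Suppose that $\gamma\ge0$ and that the boundary flux is nonincreasing in the state. We prove that the controls satisfying the mixed constraint with a positive margin form a set with contractible components, even if the flux is not monotone in the control. If the flux is nonincreasing in the control, or if it is monotone in the control and $u_b<\infty$, the same holds for the admissible set itself, without a constraint qualification. Its components then correspond to those solutions of a nonlinear Robin problem that are stable from above and compatible with the bound $u_b$. If $\gamma$ may change sign, every compact polyhedron is a retract of such an admissible set in a sufficiently high space dimension.

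**Keywords:** Optimal control, semilinear elliptic equation, mixed control-state constraints, admissible set, contractibility, stable solutions

**AMS subject classification:** 49K20, 35J65, 47H07

## 1. Introduction

Our subject is the problem of minimizing

$$F(y,u)=\int_\Omega f(x,y)\,dx+\int_\Gamma g(x,y,u)\,ds \tag{1.1}$$

under the state equation

$$Ay+y=0\quad\text{in }\Omega,\qquad \partial_{n_A}y=b(x,y,u)\quad\text{on }\Gamma, \tag{1.2}$$

the bounds

$$0\le u(x)\le u_b\quad\text{on }\Gamma \tag{1.3}$$

with a constant $0<u_b\le\infty$, and the mixed constraint

$$c(x)\le u(x)+\gamma(x)y(x)\quad\text{on }\Gamma. \tag{1.4}$$

Rösch and Tröltzsch [19] gave sufficient second-order conditions for this problem, assuming $b_y\le0$ and $\gamma\ge0$. Such conditions compare a control with its admissible neighbours in $L^\infty(\Gamma)$. We ask how these neighbourhoods fit together. Is the admissible set connected, and can it have holes?

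If $b_u\ge0$, raising an admissible control within the bounds keeps it admissible, so the set is empty or contractible. In [19], however, no sign of $b_u$ is prescribed. The nonnegativity of an inverse operator, on which the parabolic theory [17] rests, is replaced there by a solvability condition (R) for a linear Robin problem. In this generality the admissible set can fall apart. On a ball, this already happens for $b=c-u-y^3$.

Under the assumptions of [19], the answer is as follows.

- Every component of the set of controls that satisfy (1.3), and (1.4) with a positive margin, is contractible (Theorem 2.2).
- If $b_u\le0$, or if $b$ is monotone in $u$ and $u_b<\infty$, every component of the admissible set is contractible. The components are counted by one-sidedly stable solutions of a single boundary value problem (Theorem 2.3). Without monotonicity in $u$, contractibility can fail (Example 5.2).
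- Let $b_u\le0$ and $u_b=\infty$, and suppose that all fully active controls are regular in the sense of Section 2. Then there is exactly one component for each fully active control at which the inverse operator belonging to (R) is nonnegative (Theorem 2.5). Inverse nonnegativity, which the local theory does not need, thus governs the global picture.
- The sign of $\gamma$ is essential. Without it, every compact polyhedron occurs as a retract of an admissible set in some space dimension (Theorem 5.3).

The local theory of mixed constraints has been developed further, for instance by Rösch and Tröltzsch [18] and by Son, Kien, and Rösch [21]. Singular linearizations are treated by Vexler [22] for control constraints. On the global side, Ahmad Ali, Deckelnick, and Hinze [1] give a test for global optimality, and Pighin [16] shows that minimizers need not be unique. The topology of feasible sets has been studied in finite dimensions, see Guddat, Jongen, and Rückmann [11] and Feng and Lavaei [9]. We know of no earlier description of the homotopy type of a nonconvex admissible set of the form (1.2)–(1.4).

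The closest methods come from order-preserving dynamics. Monotone iteration, one-sided stability, and ordered connections between fixed points are classical, see Amann [2], Matano [13], and Dancer and Hess [8]. Lemmas 3.2 and 3.4 adapt these ideas. The effect of a semilattice structure on homotopy groups was observed by Brown [5]; see Kubiś, Sakai, and Yaguchi [12] for locally path-connected semilattices. Least elements of feasible sets are familiar from Cottle and Veinott [7]. Two difficulties are not covered by these works. For general $b$, the admissible controls are not closed under maxima or minima. Moreover, without a constraint qualification, no local connectedness is available in advance.

Section 2 states the main results. The set of subsolutions is analysed in Section 3, and Section 4 transfers the findings to the controls. Section 5 contains the examples and counterexamples.

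We write $\|\cdot\|$ for the maximum norm on $\Gamma$ and $v\vee w$ for the pointwise maximum. The relation $v\lneq w$ means $v\le w$ and $v\ne w$, while $v\ll w$ means $\operatorname{ess\,inf}(w-v)>0$. Monotonicity is meant in the non-strict sense unless stated otherwise. "Component" means connected component, and the argument $x$ is often omitted. The following assumptions are taken from [19].

**(A1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ is uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$.

**(A2)** The function $b$ is measurable in $x$ and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, its first and second derivatives are bounded and uniformly continuous, uniformly in $x$. Moreover, $b_y\le0$, and $b(\cdot,0,0)\in L^p(\Gamma)$ for a fixed $p\in(N-1,\infty)$.

**(A3)** $c,\gamma\in C(\Gamma)$ and $\gamma\ge0$.

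## 2. The extremal problem and the main results

For $q\in L^p(\Gamma)$, the weak solution of $Ay+y=0$, $\partial_{n_A}y=q$ is Hölder continuous on $\bar\Omega$, with a corresponding estimate [15]. We identify it with its trace and write $\Lambda y=q$. Thus $\Lambda^{-1}:L^p(\Gamma)\to C(\Gamma)$ is compact. The state $y=Su$ is the unique solution of $\Lambda y=b(y,u)$, see Lemma 3.1. We equip the sets

$$
\begin{aligned}
U&=\{u\in L^\infty(\Gamma):0\le u\le u_b\},\\
U_{ad}&=\{u\in U:u\ge c-\gamma Su\},\\
U^\circ&=\{u\in U:u\gg c-\gamma Su\}
\end{aligned}
$$

with the metric of $L^\infty(\Gamma)$. Local solutions are understood in this metric.

Suppose that

$$u_b<\infty\qquad\text{or}\qquad b_u\le0. \tag{2.1}$$

Put $\ell(x,y)=\min\{u_b,(c(x)-\gamma(x)y)^+\}$ and

$$\beta(x,y)=\max\{b(x,y,u):\ \ell(x,y)\le u\le u_b\}.$$

This is the largest flux available at the state value $y$. It is measurable in $x$ and locally Lipschitz in $y$, uniformly in $x$. Unlike $b$, it need not decrease in $y$. The *extremal problem*

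$$\Lambda y=\beta(y) \tag{2.2}$$

may therefore have many solutions. Compatibility with the upper bound is described by

$$D=\{\eta\in C(\Gamma):c-\gamma\eta\le u_b\},\qquad D^\circ=\{\eta\in C(\Gamma):c-\gamma\eta\ll u_b\}.$$

Both sets equal $C(\Gamma)$ if $u_b=\infty$.

**DEFINITION 2.1.** *A subsolution of (2.2) satisfies $\Lambda\eta\le\beta(\eta)$, and a supersolution satisfies the opposite inequality. They are called strict if they are not solutions. A solution $y$ is*

- *attracting from below, if there is a strict subsolution $\eta\le y$ such that no other solution lies between $\eta$ and $y$;*
- *stable from above, if it is the uniform limit of strict supersolutions $z_n\ge y$.*

The first assertion of the next theorem does not require (2.1).

**THEOREM 2.2.** *(Strictly admissible controls) Under (A1)–(A3), every component of $U^\circ$ is contractible. If $u_b<\infty$, then $\mathcal C\mapsto\sup_{u\in\mathcal C}Su$ is a bijection from the components of $U^\circ$ onto the solutions of (2.2) in $D^\circ$ that are attracting from below.*

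For the closed set $U_{ad}$ we use monotonicity in the control.

**(M)** There is a measurable partition $\Gamma=\Gamma_-\cup\Gamma_+$ such that $b_u(x,\cdot,\cdot)\le0$ for $x\in\Gamma_-$ and $b_u(x,\cdot,\cdot)\ge0$ for $x\in\Gamma_+$. If $u_b=\infty$, then $\Gamma_+=\emptyset$.

**THEOREM 2.3.** *(Admissible controls) Under (A1)–(A3) and (M), every component of $U_{ad}$ is contractible, and among its states there is a greatest one. Assigning this state to the component gives a bijection onto the solutions of (2.2) in $D$ that are stable from above.*

This tells us how many local solutions the constraints enforce. Let $F_0(u)=\int_\Gamma u\,ds$.

**COROLLARY 2.4.** *Assume (A1)–(A3) and $b_u\le0$. Then each component of $U_{ad}$ has a least element, and no other control is a local solution for $F_0$.*

*Suppose in addition that $u_b<\infty$, that $b$ is affine in $u$, and that the number $n$ of components is finite. Then every weak\* sequentially lower semicontinuous functional on $U_{ad}$ has at least $n$ local solutions, and $F_0$ has exactly $n$.*

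To relate this to [19], let $u_b=\infty$ and $b_u\le0$. We call $\bar u$ *fully active* if $\bar u=(c-\gamma\bar y)^+$, where $\bar y=S\bar u$. The states of these controls are the solutions of (2.2). Let $\chi$ be the characteristic function of $\{c>\gamma\bar y\}$, and let $\bar b_y,\bar b_u$ be the derivatives of $b$ at $(\bar y,\bar u)$. We call a fully active control *regular* if $\{c=\gamma\bar y\}$ is a null set and the following condition of [19] holds.

**(R)** The equation $\Lambda v+(-\bar b_y+\chi\gamma\bar b_u)v=0$ has no nontrivial weak solution.

This equation is the linearization of (2.2). The derivative $v=S'(\bar u)h$ is given by $\Lambda v-\bar b_yv=\bar b_uh$. For $F_0$, the first-order system (FON) of [19] asks for nonnegative $\mu_1,\mu_2\in L^\infty(\Gamma)$ with

$$
\begin{gathered}
\mu_1\bar u=\mu_2(\bar u+\gamma\bar y-c)=0,\\
\int_\Gamma h\,ds=\int_\Gamma\big(\mu_1h+\mu_2(h+\gamma S'(\bar u)h)\big)\,ds\qquad\forall h\in L^\infty(\Gamma).
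\end{gathered}\tag{2.3}
$$

**THEOREM 2.5.** *(Counting by inverse nonnegativity) Assume (A1)–(A3), $u_b=\infty$, and $b_u\le0$, and let all fully active controls be regular. For $\bar u\in U_{ad}$, the following are equivalent:*

(a) *$\bar u$ is the least element of its component.*

(b) *$\bar u$ is fully active, and the operator $(I+\chi\gamma S'(\bar u))^{-1}$ is nonnegative.*

(c) *$\bar u$ satisfies (2.3).*

These four results are proved in Section 4.

## 3. Auxiliary results

**LEMMA 3.1.** *Let $d(x,y)$ be measurable in $x$ with $d(\cdot,0)\in L^p(\Gamma)$. Let it be increasing and locally Lipschitz in $y$, uniformly in $x$. Then $\Lambda y+d(y)=q$ has a unique solution $y\in C(\Gamma)$ for each $q\in L^p(\Gamma)$. Bounded sets of data give relatively compact sets of solutions. With $c_0$ independent of $d$, two solutions satisfy*

$$\|y_1-y_2\|\le c_0\|q_1-q_2\|_{L^p(\Gamma)},\qquad q_1\lneq q_2\ \Longrightarrow\ y_1\ll y_2. \tag{3.1}$$

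*Proof.* The difference $v=y_2-y_1$ solves $\Lambda v+\alpha v=q_2-q_1$ with $0\le\alpha\in L^\infty(\Gamma)$. The weak maximum principle gives $|v|\le\Lambda^{-1}|q_2-q_1|$, hence the estimate and uniqueness. In particular, $\|y\|\le c_0\|q-d(0)\|_{L^p(\Gamma)}$. Existence follows in the usual way by truncating $d$ and applying the theorem on monotone operators, cf. [6]. Compactness follows from $y=\Lambda^{-1}(q-d(y))$.

Let $q_1\lneq q_2$. Then $v$ is a nonzero, nonnegative supersolution of a homogeneous Robin problem. Flatten a piece of $\Gamma$ by a Lipschitz chart and enlarge the Robin coefficient to a constant. The identity $\int_{x_N=0}v\phi=-\int_{x_N>0}D_N(v\phi)$ turns the boundary term into first-order terms. After even reflection, $v$ is a nonnegative supersolution of a uniformly elliptic equation with bounded coefficients in a ball. By the weak Harnack inequality [10, Theorem 8.18], the zero set of $v$ is open in $\bar\Omega$. It is therefore empty. $\square$

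For the rest of this section we assume (2.1). Choose an increasing $k\in C^1(\mathbb R)$ so steep that $\beta(x,\cdot)+k$ is strictly increasing. If $u_b<\infty$, we require the same of $b(x,\cdot,u)+k$ for all $u\in[0,u_b]$. With $\mathcal R=(\Lambda+k)^{-1}$, set

$$T_\varepsilon\eta=\mathcal R\big(\beta(\eta)+k(\eta)+\varepsilon\big)\quad(0\le\varepsilon\le1),\qquad T=T_0.$$

By Lemma 3.1, the map $(\varepsilon,\eta)\mapsto T_\varepsilon\eta$ is continuous and increasing, and it takes bounded sets to relatively compact subsets of $C(\Gamma)$. The fixed points of $T$ are the solutions of (2.2), and

$$\eta\lneq\zeta\ \Longrightarrow\ T\eta\ll T\zeta. \tag{3.2}$$

We study the sets

$$X=\{\eta\in D:\eta\le T\eta\},\qquad X^\circ=\{\eta\in D^\circ:\eta\ll T\eta\}.$$

The first is closed and the second is open in $C(\Gamma)$. Since $\gamma\ge0$, one cannot leave $D$ or $D^\circ$ by increasing a function.

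**LEMMA 3.2.**

(i) *Subsolutions satisfy $\eta\le T\eta$, strict subsolutions $\eta\ll T\eta$, and strict supersolutions $Tz\ll z$. If $\eta\le T\eta$, then $T\eta$ is a subsolution, which is strict unless $T\eta=\eta$.*

(ii) *There is $y^*\in C(\Gamma)$ such that $\eta\le T_\varepsilon\eta$ implies $T_\varepsilon\eta\le y^*$. In this case the iterates $T_\varepsilon^n\eta$ increase and converge uniformly to the least fixed point $T_\varepsilon^\infty\eta$ of $T_\varepsilon$ above $\eta$.*

(iii) *Each of $X$ and $X^\circ$ is closed under $\vee$ and contains, together with $\eta$, the segment from $\eta$ to $T\eta$.*

*Proof.* (i) The first assertion follows from $\eta=\mathcal R(\Lambda\eta+k(\eta))$ and (3.1). If $\zeta=T\eta\ge\eta$, then

$$\Lambda\zeta+k(\zeta)=\beta(\eta)+k(\eta)\le\beta(\zeta)+k(\zeta),$$

with equality only for $\zeta=\eta$.

(ii) The function $\beta^*(x,y)=\max_{0\le u\le u_b}b(x,y,u)$ dominates $\beta$ and decreases in $y$. Let $y^*$ solve $\Lambda y^*=\beta^*(y^*)+1$. As in (i), $\zeta=T_\varepsilon\eta$ satisfies $\Lambda\zeta\le\beta^*(\zeta)+1$, so that $\zeta\le y^*$. The iterates are thus increasing and relatively compact, and they stay below every fixed point above $\eta$.

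(iii) We have $T(\eta\vee\zeta)\ge T\eta\vee T\zeta$. A point $\eta_t\ne\eta$ of the segment satisfies $\eta_t\le T\eta\ll T\eta_t$ by (3.2). $\square$

**LEMMA 3.3.** *The components of $X^\circ$ are the sets $X^\circ_y=\{\eta\in X^\circ:T^\infty\eta=y\}$, where $y$ runs through the solutions in $D^\circ$ that are attracting from below. Every compact subset of $X_y^\circ$ can be contracted to a point within $X_y^\circ$.*

*Proof.* If $\zeta$ is close to $\eta\in X^\circ$, then $\zeta\ll T\eta$ and $\eta\ll T\zeta$. Hence $T^\infty$ is locally constant on $X^\circ$.

Let $\mathcal K\subset X_y^\circ$ be compact and $\eta_0\in\mathcal K$. All elements of $X_y^\circ$ are $\ll y$. The open sets $\{\eta\in X^\circ:T^n\eta\gg\eta_0\}$ therefore increase with $n$ and cover $\mathcal K$. Fix $n$ such that one of them contains $\mathcal K$. By Lemma 3.2 (iii), the inclusion of $\mathcal K$ is homotopic to $T^n$ in $X^\circ$.

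Since $T^n\mathcal K$ is compact, some iterate $T^m\eta_0$ dominates all its elements. Let $\pi$ be the polygon through $\eta_0,T\eta_0,\dots,T^m\eta_0$. The homotopy $T^n\eta\vee\pi(t)$ leads from $T^n$ to the constant $T^m\eta_0$. Both homotopies stay in $X^\circ$, and hence in $X^\circ_y$. Sets $\mathcal K$ with two points show that $X^\circ_y$ is path-connected.

If $\eta\in X_y^\circ$, then $y\in D^\circ$, and the strict subsolution $T\eta$ shows that $y$ is attracting from below. Conversely, let $y\in D^\circ$ and let $\eta$ be as in Definition 2.1. Then $T^n\eta\to y$, so $T^n\eta\in X_y^\circ$ for large $n$. $\square$

In the closed set $X$, the iteration may stop at unstable solutions, and its limit may depend discontinuously on the starting point. We need paths that go on beyond such solutions.

For $m\in\mathbb N$, the functions $T_\varepsilon\eta$ with $-m\le\eta\le y^*$ and $0\le\varepsilon\le1$ have a common modulus of continuity. Let $Q_m$ be the set of all functions between $-m$ and $y^*$ with this modulus. It is compact, convex, and closed under $\vee$. If $-m\le\eta\le T_\varepsilon\eta$, then $T_\varepsilon\eta\in Q_m$.

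We call a path $\pi:[0,1]\to Q_m$ *normalized* if it is increasing and $t\mapsto\int_\Gamma\pi(t)\,ds$ is affine. Every increasing path can be reparametrized in this way. Normalized paths have a common Lipschitz constant in $L^1(\Gamma)$. On the compact set $Q_m$, the metrics of $L^1(\Gamma)$ and $C(\Gamma)$ are uniformly equivalent. Hence the normalized paths form a compact subset of $C([0,1],C(\Gamma))$.

**LEMMA 3.4.**

(i) *For a strict supersolution $z$, the set $\{\eta\in X:\eta\le z\}$ is open and closed in $X$.*

(ii) *Each $\eta\in X\cap Q_m$ is joined by a normalized path in $X\cap Q_m$ to a solution $\hat\eta$ of (2.2). This solution is the decreasing uniform limit, as $\varepsilon\downarrow0$, of solutions $z_\varepsilon$ of $\Lambda z_\varepsilon=\beta(z_\varepsilon)+\varepsilon$.*

(iii) *Every component of $X$ has a greatest element. These elements are exactly the solutions in $D$ that are stable from above.*

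*Proof.* (i) The set is closed. It is open because its elements satisfy $\eta\le T\eta\le Tz\ll z$.

(ii) Put $z_\varepsilon=T_\varepsilon^\infty\eta\in Q_m$. As $\varepsilon\downarrow0$, these functions decrease and converge uniformly to a fixed point $\hat\eta$ of $T$. The polygon through the iterates $T_\varepsilon^n\eta$, completed by $z_\varepsilon$, is an increasing path in $\{\zeta\in D\cap Q_m:\zeta\le T_\varepsilon\zeta\}$. Normalize it and let $\varepsilon\to0$ along a subsequence.

(iii) By (i), a solution in $D$ that is stable from above is the greatest element of its component. Every $\eta\in X$ is joined to $T\eta$, which lies in some $Q_m$. By (ii), its component contains such a solution. $\square$

The paths in (ii) need not depend continuously on $\eta$. We obtain continuity by imposing a speed limit and taking the fastest path.

**LEMMA 3.5.** *Every component $C$ of $X$ is contractible.*

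*Proof.* (i) Let $y$ be the greatest element of $C$. Fix $m$ with $y\ge-m$, and consider the compact set $Z=C\cap Q_m$. For a normalized path $\pi$ in $Z$ ending at $y$, put

$$\tilde\pi(t)=(1-t)\pi(t)+t\,T\pi(t).$$

This is an increasing path in $Z$ with the same end points. The paths $\tilde\pi$ form a compact family, so they have a common increasing modulus of continuity $\omega_0$. Set $\omega(t)=\omega_0(t)+t$.

For $\eta\in Z$, let $\mathcal P(\eta)$ consist of the increasing paths $\varphi:[0,1]\to Z$ from $\eta$ to $y$ with

$$\varphi(t)\le\varphi(s)+\omega(t-s)\qquad\text{for }s\le t. \tag{3.3}$$

This set is nonempty by Lemma 3.4, compact, and closed under $\vee$. A maximizer of $\int_0^1\int_\Gamma\varphi$ is therefore its greatest element. We denote it by $H(\eta,\cdot)$.

(ii) We show that $H$ is continuous. Let $\eta_n\to\eta$ in $Z$. By compactness, it suffices to prove that every uniform limit $\varphi$ of a subsequence of $H(\eta_n,\cdot)$ equals $H(\eta,\cdot)$. Since $\varphi\in\mathcal P(\eta)$, we have $\varphi\le H(\eta,\cdot)$, with equality if $\eta=y$.

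Let $\eta\ne y$, and choose normalized paths $\pi_n$ in $Z$ from $\eta_n$ to $y$. Along a further subsequence they converge to a normalized path $\pi$ from $\eta$ to $y$. Fix $\varepsilon\in(0,1/2)$. Normalization gives $\eta\lneq\pi(\varepsilon)$. By (3.2), $T\pi(\varepsilon)\gg T\eta\ge\eta$, so $\tilde\pi(\varepsilon)\gg\eta$. For large $n$ we thus have

$$\tilde\pi_n(\varepsilon)\ge\eta,\qquad\|\eta_n-\eta\|\le\varepsilon.$$

Define

$$\varphi_n(t)=\begin{cases}\tilde\pi_n(t),&t\le2\varepsilon,\\ \tilde\pi_n(t)\vee H(\eta,t-2\varepsilon),&t\ge2\varepsilon.\end{cases}$$

This is an increasing path in $Z$ from $\eta_n$ to $y$. To verify (3.3), we only have to check

$$H(\eta,t-2\varepsilon)\le\varphi_n(s)+\omega(t-s)\qquad\text{for }s<2\varepsilon<t.$$

The left side is at most $\eta+\omega(t-2\varepsilon)$. If $s\ge\varepsilon$, use $\eta\le\varphi_n(s)$. If $s<\varepsilon$, use $\eta\le\varphi_n(s)+\varepsilon$ together with $\varepsilon+\omega(t-2\varepsilon)\le\omega(t-s)$.

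Hence $\varphi_n\in\mathcal P(\eta_n)$ and $H(\eta_n,\cdot)\ge\varphi_n$. In the limit, $\varphi(t)\ge H(\eta,t-2\varepsilon)$ for $t\ge2\varepsilon$. Letting $\varepsilon\to0$ gives $\varphi=H(\eta,\cdot)$.

(iii) Follow the segment from $\eta$ to $T\eta$ and then apply $H$. This gives a contraction $H_m$ of $\{\eta\in C:\eta\ge-m\}$ to $y$, with $\eta\le H_m(\eta,t)\le y$. Take a locally finite partition of unity on $C$ subordinate to the open sets $\{\eta\gg-m\}$. Dividing by its pointwise maximum, we obtain functions $\lambda_m$ with $\max_m\lambda_m=1$. Then

$$(\eta,t)\mapsto\bigvee_m H_m(\eta,\lambda_m(\eta)t)$$

contracts $C$ to $y$. Here a term with $\lambda_m(\eta)=0$ is read as $\eta$. $\square$

## 4. Proofs of the main results

We start with Theorem 2.2. A control that maximizes the flux cannot in general be chosen continuously in $L^\infty(\Gamma)$. We therefore work with whole sets of controls that produce enough flux.

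Let $u_b<\infty$. The map $V(u,\eta)=\mathcal R(b(\eta,u)+k(\eta))$ is continuous on $U\times C(\Gamma)$ and increasing in $\eta$. For $\eta_1\le\eta_2$ in $C(\Gamma)$, define

$$W(\eta_1,\eta_2)=\{u\in U:\ u\gg c-\gamma\eta_1,\ \ V(u,\eta_1)\gg\eta_2\},\qquad W(\eta)=W(\eta,\eta).$$

The defining conditions are open in $(u,\eta_1,\eta_2)$. Since $\gamma\ge0$, the set $W(\eta_1,\eta_2)$ grows when the order interval $[\eta_1,\eta_2]$ shrinks. We write $S_\varepsilon u$ for the solution of $\Lambda\eta=b(\eta,u)-\varepsilon$.

**LEMMA 4.1.**

(i) *If $u\in W(\eta_1,\eta_2)$, then $Su\gg\eta_2$ and $u\in U^\circ$.*

(ii) *$W(\eta)$ is nonempty if and only if $\eta\in X^\circ$.*

(iii) *For each $\delta>0$ there is $\varepsilon_0>0$ such that every $u\in U$ with $u\ge c-\gamma Su+\delta$ belongs to $W(S_\varepsilon u)$ for $0<\varepsilon<\varepsilon_0$.*

(iv) *Every nonempty compact subset of $W(\eta_1,\eta_2)$ can be contracted to a point within this set.*

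*Proof.* (i) The function $\zeta=V(u,\eta_1)\ge\eta_1$ satisfies $\Lambda\zeta\le b(\zeta,u)$. Hence $Su\ge\zeta\gg\eta_2$, and $u\gg c-\gamma\eta_1\ge c-\gamma Su$.

(ii) If $u\in W(\eta)$, then $\eta\in D^\circ$ and $T\eta\ge V(u,\eta)\gg\eta$. Conversely, let $\eta\in X^\circ$, and choose a measurable maximizer $u^*$ in the definition of $\beta(\eta)$. Then $V(u^*,\eta)=T\eta$, and $\min\{u^*+\varepsilon,u_b\}\in W(\eta)$ for small $\varepsilon>0$.

(iii) For $\eta=S_\varepsilon u$, (3.1) gives $V(u,\eta)\gg\eta$ and $\|\eta-Su\|\le c_0|\Gamma|^{1/p}\varepsilon$.

(iv) There is $\varepsilon>0$ such that all $u$ in the compact set satisfy

$$u\ge c-\gamma\eta_1+\varepsilon,\qquad V(u,\eta_1)\ge\eta_2+\varepsilon.$$

Let $u^*(x)$ be a measurable maximizer of $b(x,\eta_1(x),\cdot)$ over $[(c-\gamma\eta_1+\varepsilon)^+(x),u_b]$. We exchange $u$ for $u^*$ piece by piece, as is done for decomposable sets [4]. Split $\Gamma$ into finitely many sets $E_j$ of measure at most $\delta$. Move $u$ linearly to $u^*$ on $E_1$, then on $E_2$, and so on. This homotopy is continuous in $L^\infty(\Gamma)$ and preserves the pointwise bounds.

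During the $j$-th step, the flux can have decreased only on $E_j$. The current control $\tilde u$ thus satisfies

$$b(\eta_1,\tilde u)\ge b(\eta_1,u)-c_1\chi_{E_j}$$

with $c_1$ independent of $u$ and of the partition. By (3.1), $V(\tilde u,\eta_1)\ge\eta_2+\varepsilon-c_0c_1\delta^{1/p}$. For small $\delta$, the homotopy stays in $W(\eta_1,\eta_2)$. $\square$

**LEMMA 4.2.** *Let $\Delta$ be a simplex of dimension at least one. Let $\eta:\Delta\to X^\circ$ and $u:\partial\Delta\to U$ be continuous, with $u(\xi)\in W(\eta(\xi))$ on $\partial\Delta$. Then $u$ extends to a continuous map $\Delta\to U^\circ$.*

*Proof.* By Lemma 4.1 (ii), openness, and compactness, there is $\varepsilon>0$ with the following property. The set $W(\eta(\xi)-\varepsilon,\eta(\xi)+\varepsilon)$ is nonempty for all $\xi\in\Delta$, and it contains $u(\xi)$ if $\xi\in\partial\Delta$.

Subdivide $\Delta$. For a simplex $\tau$ of the subdivision, let $\operatorname{st}\tau$ be the union of the closed simplices containing it. We take the subdivision so fine that each $\eta(\operatorname{st}\tau)$ has diameter less than $\varepsilon$. Put

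$$W_\tau=W\Big(\min_{\xi\in\operatorname{st}\tau}\eta(\xi),\ \max_{\xi\in\operatorname{st}\tau}\eta(\xi)\Big).$$

These pointwise extrema of compact families belong to $C(\Gamma)$. Each $W_\tau$ is nonempty, and it contains $u(\tau)$ if $\tau\subset\partial\Delta$. Moreover, $W_{\tau'}\subset W_\tau$ whenever $\tau'$ is a face of $\tau$.

We extend $u$ by induction on the dimension so that $u(\tau)\subset W_\tau\subset U^\circ$. At a new vertex $\tau$, choose any element of $W_\tau$. If $u$ is already defined on $\partial\tau$, its image is a compact subset of $W_\tau$, and Lemma 4.1 (iv) provides the extension to $\tau$. $\square$

*Proof of Theorem 2.2.* (i) Let $\dim\Delta\ge2$, and let $u:\partial\Delta\to U^\circ$ be continuous. We show that $u$ extends to $\Delta$. Since its image is bounded, we may assume $u_b<\infty$. For small $\varepsilon$, Lemma 4.1 shows that $\eta(\xi)=S_\varepsilon u(\xi)$ lies in $X^\circ$ and that $u(\xi)\in W(\eta(\xi))$. The image of $\eta$ is compact and connected, so $\eta$ extends to $\Delta$ by Lemma 3.3. Lemma 4.2 then extends $u$.

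Thus the homotopy groups of every component vanish. As an open subset of a convex set in a normed space, $U^\circ$ is an absolute neighbourhood retract. Its components are therefore path-connected and have the homotopy type of CW complexes [20, Chapter 6]. By Whitehead's theorem, they are contractible.

(ii) Let $u_b<\infty$. By Lemmas 3.3 and 4.1, the solution $y[u]=T^\infty S_\varepsilon u$ is independent of small $\varepsilon>0$ and locally constant in $u\in U^\circ$. Lemma 4.2 with $\dim\Delta=1$ shows that controls with the same $y[u]$ lie in the same component. Letting $\varepsilon\to0$ gives $Su\le y[u]$.

Now let $y\in D^\circ$ be attracting from below, $\eta\in X_y^\circ$, and $u\in W(\eta)$. Then $u\ge\ell(y)$, so $\Lambda y\ge b(y,u)$ and $\eta\ll Su\le y$. For small $\varepsilon$ it follows that $\eta\le S_\varepsilon u\le y$, whence $y[u]=y$. Since $\eta$ can be chosen arbitrarily close to $y$, the supremum of the states of this component is $y$. $\square$

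*Proof of Theorem 2.3.* We show that $S:U_{ad}\to X$ is a homotopy equivalence. Comparison and $\gamma\ge0$ give, for $v\in U$,

$$v\ge c-\gamma\zeta,\quad\Lambda\zeta\le b(\zeta,v)\qquad\Longrightarrow\qquad Sv\ge\zeta,\quad v\in U_{ad},\quad\zeta\in X. \tag{4.1}$$

In particular, $S$ maps $U_{ad}$ into $X$. Define $\Psi\eta=\ell(\eta)$ on $\Gamma_-$ and $\Psi\eta=u_b$ on $\Gamma_+$. By (M), $\beta(\eta)=b(\eta,\Psi\eta)$. Hence (4.1) shows that $\Psi\zeta\in U_{ad}$ for every subsolution $\zeta\in D$. We obtain a continuous map $\Theta=\Psi T:X\to U_{ad}$.

For $\eta\in X$, put $\zeta=T\eta$ and $r=\beta(\zeta)-\Lambda\zeta\ge0$. Let $\zeta_t$ solve

$$\Lambda\zeta_t=b(\zeta_t,\Psi\zeta)-(1-t)r,\qquad0\le t\le1.$$

Then $\zeta_t\ge\zeta_0=\zeta$, so $\zeta_t\in X$ by (4.1). Moreover, $\zeta_1=S\Theta\eta$. Thus $S\Theta$ is homotopic to $T$, and hence to the identity of $X$.

For $u\in U_{ad}$, put $y=Su$. By (M), each $v$ on the segment from $u$ to $\Psi y$ satisfies $b(y,v)\ge b(y,u)$. It is admissible by (4.1). Next, let

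$$y_t=\mathcal R\big((1-t)b(y,u)+t\beta(y)+k(y)\big).$$

These functions lead from $y$ to $Ty$. They satisfy $y_t\ge y$ and $\Lambda y_t+k(y_t)\le\beta(y)+k(y)\le\beta(y_t)+k(y_t)$, so they are subsolutions in $D$. Hence $\Psi y_t$ leads within $U_{ad}$ from $\Psi y$ to $\Theta Su$. By (3.1), all these homotopies are jointly continuous.

Consequently, the components of $U_{ad}$ are the sets $U_{ad}\cap S^{-1}(C)$, where $C$ is a component of $X$. Each is homotopy equivalent to $C$. The greatest element $y$ of $C$ is the state of the admissible control $\Psi y$. Lemmas 3.4 and 3.5 complete the proof. $\square$

If $u_b<\infty$, all maps in this proof remain continuous when $U_{ad}$ carries the metric of $L^2(\Gamma)$. Theorem 2.3 then holds in that metric too, with the same components.

*Proof of Corollary 2.4.* Take $\Gamma_+=\emptyset$, and let $y$ be the greatest state of a component. Its controls satisfy $u\ge\Psi Su\ge\Psi y$, so $\Psi y$ is the least one.

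Let $u\ne\Psi y$ belong to this component. If $u\ne\Psi Su$, the segment from $u$ to $\Psi Su$ is admissible and decreasing. Otherwise $Su$ solves (2.2), and Lemma 3.4 gives an increasing path $\pi$ in $X$ from $Su$ to $y$. Then $\Theta\pi$ is a decreasing admissible path from $u$ to $\Psi y$. In both cases $u$ is not a local solution for $F_0$.

Under the additional assumptions, $S$ takes weak\* convergent sequences in $U$ to uniformly convergent ones. This follows from compactness of the states, passage to the limit in the equation, and uniqueness. Each component $U_{ad}\cap S^{-1}(C)$ is therefore weak\* sequentially compact, and the functional attains its minimum on it. As there are finitely many components, they are open in $U_{ad}$. These minimizers are thus local solutions. $\square$

*Proof of Theorem 2.5.* At a fully active control, write $S'=S'(\bar u)$ and $K=-\chi\gamma S'$. Since $b_u\le0$, the operators $-S'$ and $K$ are nonnegative. We use two results of [19].

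- Under (R), $I-K$ is bijective on $L^\infty(\Gamma)$, and its inverse is bounded in the $L^1$-norm. This is Lemma 3.4 there, whose proof uses no property of the active set other than (R).
- Suppose that (2.3) and (R) hold, and that the strongly active sets $\{\mu_2\ge1\}$ and $\{\mu_1\ge1\}$ are $\{\chi=1\}$ and its complement. Then $\bar u$ is a local solution for $F_0$. This is Theorem 2.3 there, in the case of a trivial critical subspace.

(a) $\Rightarrow$ (b). We have $\bar u=\Psi\bar y$, where $\bar y$ is the greatest element of a component of $X$. Thus $\bar u$ is fully active, and Lemma 3.4 gives $z_\varepsilon\downarrow\bar y$. Put $t_\varepsilon=\|z_\varepsilon-\bar y\|+\varepsilon$ and $w_\varepsilon=(z_\varepsilon-\bar y)/t_\varepsilon$. Then

$$\Lambda w_\varepsilon=\alpha_\varepsilon w_\varepsilon+\varepsilon/t_\varepsilon,$$

where the difference quotients $\alpha_\varepsilon$ of $\beta$ are uniformly bounded. Since $\{c=\gamma\bar y\}$ is a null set, they converge almost everywhere to $\bar b_y-\chi\gamma\bar b_u$. By compactness, a subsequence yields a function $w\ge0$ and a number $\theta\ge0$ with

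$$\|w\|+\theta=1,\qquad\Lambda w+(-\bar b_y+\chi\gamma\bar b_u)w=\theta.$$

Condition (R) forces $\theta>0$. With the nonnegative operator $Lv=-S'(\chi\gamma v)$ on $C(\Gamma)$, the equation reads

$$w-Lw=(\Lambda-\bar b_y)^{-1}\theta\gg0.$$

Hence $w\gg0$ and $Lw\le\vartheta w$ for some $\vartheta<1$. The norms of $L^n$, and of $K^{n+1}=-\chi\gamma L^nS'$, therefore decay geometrically. We conclude that $(I-K)^{-1}=\sum_{n\ge0}K^n\ge0$.

(b) $\Rightarrow$ (c). The functional $\phi\mapsto\int_\Gamma(I-K)^{-1}\phi\,ds$ is nonnegative and bounded in the $L^1$-norm. It is represented by some $0\le\mu\in L^\infty(\Gamma)$. Taking $\phi=(I-K)h$ shows that $\mu_1=(1-\chi)\mu$ and $\mu_2=\chi\mu$ satisfy (2.3).

(c) $\Rightarrow$ (a). Testing (2.3) with $h\ge0$ gives $\mu_1+\mu_2\ge1$. Hence $\bar u$ is fully active, and therefore regular. By complementarity, $\mu_1=0$ on $\{c>\gamma\bar y\}$ and $\mu_2=0$ on $\{c<\gamma\bar y\}$. The second result quoted above shows that $\bar u$ is a local solution for $F_0$. Corollary 2.4 gives (a). $\square$

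## 5. Examples and limits of generalization

In this section $\Omega$ is the unit ball and $A$ is the negative Laplacian. We take $u_b=\infty$ unless stated otherwise. Let $\sigma_1<\sigma_2$ be the first two eigenvalues of $\Lambda$, so that $\Lambda1=\sigma_1>0$.

**EXAMPLE 5.1.** *(Several components)* Let $b,c,\gamma$ be independent of $x$, with $b_u\le0$. The rotated copies of a solution of (2.2) form a connected subset of $X$. The greatest element of a component is therefore constant on $\Gamma$; compare [14] for this symmetry argument. A constant $s$ belongs to $X$ if $\sigma_1s\le\beta(s)$, and it is a strict supersolution otherwise. By Lemma 3.4 (i) and Theorem 2.3, the components of $U_{ad}$ correspond to those of

$$J=\{s\in\mathbb R:\sigma_1s\le\beta(s)\}.$$

Take $b=c-u-y^3$ with $\gamma>\sigma_1$ and $c\ge\gamma^{3/2}$. Then $\beta(s)=\min\{c,\gamma s\}-s^3$ and

$$J=(-\infty,-s_0]\cup[0,s_0],\qquad s_0=\sqrt{\gamma-\sigma_1}.$$

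There are exactly two components.

If also $\gamma<\sigma_2$, Theorem 2.5 applies. Indeed, every solution of (2.2) is at most $s_0$ and so satisfies $\Lambda y=\gamma y-y^3$. Its difference $w$ from a rotated copy has mean zero and satisfies $\int_\Gamma w\Lambda w\le\gamma\int_\Gamma w^2$, which forces $w=0$. The solutions are thus $0$ and $\pm s_0$. In each case $c>\gamma y$, and $\gamma-3y^2$ is not an eigenvalue of $\Lambda$.

More generally, let $\psi\ge0$ be smooth with $|\psi'|\le1$, vanishing exactly on a prescribed compact subset of $(-\infty,0)$. For $b=-u-y-\psi(y)$, $c=0$, and $\gamma=1+\sigma_1$, the set $J$ is this compact set. Hence any finite number of components occurs, and so do countably many and uncountably many.

**EXAMPLE 5.2.** *(Condition (M) cannot be omitted)* Split $\Gamma$ into hemispheres $\Gamma_1,\Gamma_2$. Let $\lambda>0$ be the first eigenvalue of

$$\Lambda\phi+\chi_{\Gamma_2}\phi=\lambda\chi_{\Gamma_1}\phi.$$

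It is simple, and we choose $\phi\gg0$ with $\|\phi\|=1$. Let $\Sigma=\{(s,v)\in\mathbb R^2:s^2+(v-5)^2=1\}$. Take a smooth $\psi\ge0$ that vanishes exactly on $\Sigma$ and satisfies $|\partial_s\psi|\le\min\phi$. Put $\gamma=1$, $c=2$, and

$$b=\lambda(2-u)\ \text{ on }\Gamma_1,\qquad b=-y-\psi(y/\phi(x),u)\ \text{ on }\Gamma_2.$$

Then (A1)–(A3) hold. Every admissible state satisfies $\Lambda y+\chi_{\Gamma_2}y-\lambda\chi_{\Gamma_1}y\le0$. The integral of the left side against $\phi$ is zero, so equality holds. Consequently, for some number $s$,

$$y=s\phi,\qquad u=2-s\phi\ \text{ on }\Gamma_1,\qquad(s,u(x))\in\Sigma\ \text{ a.e. on }\Gamma_2.$$

Conversely, all these controls are admissible. Those that are constant on $\Gamma_2$ form a copy of $\Sigma$. The map $u\mapsto(s,\operatorname{ess\,sup}_{\Gamma_2}u)$ retracts $U_{ad}$ onto this circle, whose component is therefore not contractible.

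Finally, we drop the sign condition on $\gamma$. Every compact polyhedron embeds in a sphere of sufficiently high dimension, so the following theorem covers all of them.

**THEOREM 5.3.** *(Sign-changing $\gamma$) Let $N\ge3$, and let $P$ be a nonempty compact polyhedron that embeds in $S^{N-2}$. There are $c,\gamma\in C(\Gamma)$ and a function $b=b(x,u)$, satisfying (A2) and monotone in $u$ for each $x$, with the following property. For $u_b=\infty$ and for all large finite $u_b$, some subset of $U^\circ$ homeomorphic to $P$ is a retract of $U_{ad}$.*

In particular, the homology groups of $P$ are direct summands of those of $U_{ad}$ and of $U^\circ$.

The construction has a simple thermal meaning. Heat is supplied near the equator, and the north pole must be warmer than the south pole. This requires an extra heater in the north, which can be switched on only if the equatorial heat is concentrated near a point of $P$. That point is recovered by a barycentre map, as in Benci and Cerami [3].

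*Proof.* (i) *The kernel.* By rotational symmetry, the Neumann function gives

$$(\Lambda^{-1}q)(z)=\int_\Gamma G(z\cdot x)q(x)\,ds(x).$$

Here $G$ is positive and continuous on $[-1,1)$, and $G(t)\to\infty$ as $t\to1$. It is also strictly increasing. To see this, subtract from the Neumann function its reflection in a hyperplane through the origin that misses the pole. By the maximum principle and Hopf's lemma, the difference is positive on the side of the pole.

Regard $P$ as a subset of the equator $E=\Gamma\cap\{x_N=0\}$. For some $\delta\in(0,1)$, there is a retraction $r_P$ of the $2\delta$-neighbourhood of $P$ in $\Gamma$ onto $P$. For $\xi\in E$, put $z_\xi=(\xi+e_N)/\sqrt2$, and set $G_0=G(0)$, $G_1=G(1/\sqrt2)$.

There is $0<\theta<\min\{1/4,G_1/5\}$ with the following property. If $\nu\ge0$ is a measure of mass at most $1+\theta$ on $\Gamma\cap\{|x_N|\le\theta\}$, and if $\xi\in E$ and $z\in\Gamma$ satisfy $|z-z_\xi|\le\theta$, then

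$$\int G(z\cdot x)\,d\nu\ge G_1-5\theta\quad\Longrightarrow\quad\Big|\int x\,d\nu-\xi\Big|<\delta. \tag{5.1}$$

Otherwise, let $\theta\to0$ and pass to a weak\* limit. This gives a point $\xi\in E$ and a measure on $E$ of mass at most one with $\int G(z_\xi\cdot x)\,d\nu\ge G_1$ and $|\int x\,d\nu-\xi|\ge\delta$. But $G(z_\xi\cdot x)<G_1$ on $E\setminus\{\xi\}$, so $\nu$ is the unit mass at $\xi$, a contradiction.

(ii) *The data.* Choose a smooth decreasing $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[\theta,\infty)$. Choose $r\in(0,\theta/2)$ such that $G(z\cdot\xi)>G_1-\theta$ whenever $|z-z_\xi|\le2r$. Put

$$v_\xi(x)=G_1\min\{1,(|x-z_\xi|/r-1)^+\},\qquad\alpha_\pm=\int_\Gamma G(\pm x_N)\,\psi(v_\xi)\,ds.$$

The numbers $\alpha_\pm$ do not depend on $\xi$. Since $\psi(v_\xi)$ is supported in the upper hemisphere, $\alpha_+>\alpha_->0$. Define

$$\kappa=\varepsilon(\alpha_+-\alpha_-)/3,\qquad M_0=1-(\varepsilon\alpha_-+\kappa)/G_0,$$

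where $\varepsilon>0$ is fixed so small that $\varepsilon/\sigma_1\le\theta$ and $M_0(G_1-\theta)>G_1-2\theta$.

One parameter $\rho>0$ remains. We prescribe the data on four subsets of $\Gamma$:

| Set | $b$ | $\gamma$ | $c$ |
|---|---|---|---|
| $\Gamma_0=\{\lvert x_N\rvert<\rho\}$ | $u$ | $0$ | $-1$ |
| $\Gamma_1=\bigcup_{\xi\in P}\{\lvert x-z_\xi\rvert<\theta\}$ | $\varepsilon\psi(u)$ | $1$ | $G_1-2\theta$ |
| $\Gamma_2=\{\lvert x-e_N\rvert<\rho\}$ | $-u/\lvert\Gamma_2\rvert$ | $1$ | $G_0+\kappa$ |
| $\Gamma_3=\{\lvert x+e_N\rvert<\rho\}$ | $u/\lvert\Gamma_3\rvert$ | $-1$ | $-G_0$ |

For small $\rho$, these sets have disjoint closures. Elsewhere we set $b=0$ and extend $c,\gamma$ continuously. Below, $o(1)$ refers to $\rho\to0$ and is uniform in the control and in $\xi$.

(iii) *Admissible controls are concentrated near $P$.* Let $u\in U_{ad}$ have the state $y$, and put $M=\int_{\Gamma_0}u\,ds$. Let $Y$ be the part of $y$ generated by the fluxes on $\Gamma_0\cup\Gamma_1$. Denote the mean values of $u$ and $Y$ by $m_+,Y_+$ on $\Gamma_2$ and by $m_-,Y_-$ on $\Gamma_3$.

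Within either cap, the kernel is at least some number $G_\rho$, and $G_\rho\to\infty$. Between the caps it is at most $G_0$. Averaging (1.4) over the caps gives

$$
\begin{aligned}
(G_\rho-1)m_+&\le Y_+-G_0-\kappa+G_0m_-,\\
(G_\rho-1)m_-&\le G_0-Y_-+G_0m_+.
\end{aligned}
$$

For small $\rho$ it follows that

$$(G_\rho-1-G_0)(m_++m_-)+\kappa\le Y_+-Y_-,\qquad Y_-\le G_0(1+m_+). \tag{5.2}$$

The flux on $\Gamma_0$ contributes $(G_0+o(1))M$ to $Y_\pm$. The flux on $\Gamma_1$ contributes a value in $[0,\theta]$ at every point. The first inequality in (5.2) thus gives $m_++m_-\le o(1)(M+1)$. The second then gives $M\le1+o(1)$, so that $m_\pm=o(1)$.

If the flux on $\Gamma_1$ vanished, (5.2) would give $\kappa\le o(1)$, which is false for small $\rho$. Hence $u<\theta$ on a subset of $\Gamma_1$ of positive measure. By (1.4), $y(z)>G_1-3\theta$ for some $z\in\Gamma_1$. The flux on $\Gamma_2$ is nonpositive, and the flux on $\Gamma_3$ contributes $o(1)$ to $y(z)$. Therefore

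$$\int_{\Gamma_0}G(z\cdot x)u\,ds\ge G_1-4\theta-o(1)\ge G_1-5\theta.$$

By (5.1), the vector $B(u)=\int_{\Gamma_0}x\,u\,ds$ has distance less than $\delta$ from $P$. Thus

$$j(u)=r_P\big(B(u)/|B(u)|\big)$$

defines a continuous map $j:U_{ad}\to P$.

(iv) *A copy of $P$ in $U^\circ$.* For $\xi\in P$, let $\phi_\xi$ be the probability density on $\Gamma$ proportional to $(\rho-|x-\xi|)^+$. Define

$$u_\xi=M_0\phi_\xi\ \text{ on }\Gamma_0,\qquad u_\xi=v_\xi\ \text{ on }\Gamma_1,\qquad u_\xi=0\ \text{ on }\Gamma_2\cup\Gamma_3.$$

These values determine the state $y_\xi$, which is nonnegative. By the choice of $\kappa$ and $M_0$,

$$y_\xi=G_0+2\kappa+o(1)\ \text{ on }\Gamma_2,\qquad y_\xi=G_0-\kappa+o(1)\ \text{ on }\Gamma_3.$$

Where $|x-z_\xi|\le2r$, we have $y_\xi\ge M_0(G_1-\theta)-o(1)$. On the rest of $\Gamma_1$ we have $u_\xi=G_1$. For small $\rho$, (1.4) therefore holds with a positive margin on all four sets. Fix such a $\rho$ for which (iii) also applies.

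On the remainder of $\Gamma$, the control does not affect the state. There we let $u_\xi$ be a constant, independent of $\xi$ and so large that $u_\xi\in U^\circ$. The map $\xi\mapsto u_\xi$ is continuous into $L^\infty(\Gamma)$. By symmetry, $B(u_\xi)$ is a positive multiple of $\xi$, so $j(u_\xi)=\xi$. Hence $\{u_\xi:\xi\in P\}$ is homeomorphic to $P$, and $u\mapsto u_{j(u)}$ retracts $U_{ad}$ onto it. The same retraction works for every finite $u_b\ge\max_\xi\|u_\xi\|_{L^\infty(\Gamma)}$. $\square$
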